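# On the existence theorem for linear systems with strict inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the existence theorem of Goberna, Jornet and Rodríguez for systems of arbitrarily many weak and strict linear inequalities in $\mathbb R^n$. The original proof separates twice and then combines the results in three cases. We show that, under the same hypotheses, a solution can be read off from the point of least norm of a single convex set. No separation theorem or theorem of the alternative is quoted, and one argument covers the systems with and without strict inequalities.

## 1. INTRODUCTION

We are concerned with the consistency of the system in $\mathbb R^n$

$$
\sigma=\{a_t'x\ge b_t,\ t\in W;\ \ a_t'x>b_t,\ t\in S\},\tag{1.1}
$$

whose index sets $W$ and $S$ are disjoint and possibly infinite, with $T:=W\cup S\neq\emptyset$.

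Criteria for finite systems go back to Carver [2], Motzkin [11] and Kuhn [10], and Fan [6] treated infinite systems with $S=\emptyset$. Goberna, Jornet and Rodríguez unified these results, together with the extended theorems of Gordan and Motzkin in [8], in their main existence theorem (Proposition 2.1 in [7]). It gives two necessary conditions for consistency, which are sufficient when a certain convex set is closed. Their proof of sufficiency has three stages. A first separation solves the *relaxed system*, in which every inequality is made weak. A second separation produces a vector of $\mathbb R^{n+1}$ that accounts for the strict inequalities. A solution is then assembled by one of three formulas, according to the sign of the last coordinate of that vector.

Two other lines of work are close to ours. Goberna and Rodríguez [9] (see also [5]) characterize consistency, with no closedness assumption, by the absence of the origin from an evenly convex hull, that is, an intersection of open halfspaces. To recover the theorem of [7] from this criterion, one must still produce a suitable halfspace from its two conditions. In stability theory, the existence of a solution with uniformly positive slack (a strong Slater point) is characterized by the absence of the origin from a closed convex hull; see [8] and Lemma 3 in [1]. The proof of that lemma is the closest precedent we know for our argument. However, it assumes a solution of the relaxed system and quotes a further existence theorem, so that using it here again takes two separations.

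Our proof has a single stage. We add the trivial inequality $0_n'x>-1$ to $\sigma$, merge the two conditions by the triangle inequality, and take one point of least norm. Its last coordinate is automatically negative, so there are no signs to discuss, and the relaxed system need not be solved beforehand. Adding the trivial inequality is an old device (see [10], Remark 2.1 in [7], and [9]), and the variational inequality satisfied by a nearest point is classical (see Fact 3.6 in [4]). What we contribute is the estimate (2.2)–(2.3), which makes these two devices suffice for the whole theorem.

Section 2 contains the complete proof. Section 3, which is a supplement, deduces a criterion with no closedness assumption.

We end this section with the notation. The Euclidean norm is $\|\cdot\|$, and $\operatorname{cl}X$, $\operatorname{conv}X$ and $\operatorname{cone}X$ are the closure of $X$, its convex hull and the set of its finite nonnegative combinations. We agree that $\operatorname{conv}\emptyset=\emptyset$ and that $\operatorname{cone}\emptyset$ consists of the origin. In $\mathbb R^{n+1}$ we put

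$$
z_t:=\binom{a_t}{b_t},\qquad e:=\binom{0_n}{1},
$$

$$
K:=\operatorname{cone}\{z_t,\ t\in T\},\qquad A:=\operatorname{conv}\{z_t,\ t\in S\}+\operatorname{cone}\{z_t,\ t\in W\}.
$$

Thus $A=\emptyset$ when $S=\emptyset$.

## 2. EXISTENCE OF SOLUTIONS

**PROPOSITION 2.1.** *The following statements hold for every system (1.1).*

*(i) If $\sigma$ is consistent, then $e\notin\operatorname{cl}K$ and $0_{n+1}\notin A$.*

*(ii) If $e\notin\operatorname{cl}K$ and $0_{n+1}\notin\operatorname{cl}A$, then $\sigma$ is consistent. In particular, $\sigma$ is consistent in each of these cases:*

*(ii.a) $S=\emptyset$ and $e\notin\operatorname{cl}K$;*

*(ii.b) $S\ne\emptyset$, $e\notin\operatorname{cl}K$, $0_{n+1}\notin A$ and $A$ is closed.*

Statements (i), (ii.a) and (ii.b) are exactly Proposition 2.1 in [7].

**Proof.** (i) Let $x$ solve $\sigma$. The linear function $v\mapsto\binom{x}{-1}'v$ takes the value $a_t'x-b_t$ at $z_t$, so it is nonnegative on $\operatorname{cl}K$ and positive on $A$. Its values at $e$ and $0_{n+1}$ are $-1$ and $0$.

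(ii) Choose $\delta>0$ such that $\|k-e\|\ge\delta$ for all $k\in K$ and $\|a\|\ge\delta$ for all $a\in A$. Consider the non-empty convex set

$$
C:=\operatorname{conv}\{-e;\ z_t,\ t\in S\}+\operatorname{cone}\{z_t,\ t\in W\}.\tag{2.1}
$$

Write $v\in C$ as $v=k-\mu e$, where $\mu\in[0,1]$ is the weight of $-e$ and $k$ is the sum of the remaining terms. Then $k/\mu\in K$ unless $\mu=0$, and $k/(1-\mu)\in A$ unless $\mu=1$. Hence, for every value of $\mu$,

$$
\delta\mu\le\|v\|,\qquad \delta(1-\mu)\le\|k\|\le\|v\|+\mu.\tag{2.2}
$$

Adding these inequalities and using the first one again, we get

$$
\delta\le2\|v\|+\mu\le(2+\delta^{-1})\|v\|.\tag{2.3}
$$

Therefore $0_{n+1}\notin\operatorname{cl}C$.

Let $y$ be a point of least norm in $\operatorname{cl}C$, which exists because closed balls are compact. For $v\in C$, the function $\tau\mapsto\|y+\tau(v-y)\|^2$ attains its minimum over $[0,1]$ at $0$. Its derivative there is thus nonnegative, that is,

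$$
y'v\ge\|y\|^2>0\quad\text{for all }v\in C.\tag{2.4}
$$

We now make three substitutions in (2.4).

- Taking $v=-e$ shows that $y=\theta\binom{x}{-1}$ for some $\theta>0$ and $x\in\mathbb R^n$.
- Taking $v=z_t$, with $t\in S$, gives $a_t'x>b_t$.
- Taking $v=-e+rz_t$, with $t\in W$, gives $1+r(a_t'x-b_t)>0$ for all $r>0$, so that $a_t'x\ge b_t$.

Hence $x$ solves $\sigma$. ■

**REMARKS**

2.1. Under the hypotheses of (ii), the proof also bounds the solution it produces. Put $\rho:=\delta^2/(1+2\delta)$. We have $\|y\|\ge\rho$ by (2.3), and $\|y\|^2\le\theta\le\|y\|$ by (2.4) and $\theta=-y'e$. Consequently

$$
\|x\|\le\frac{\|y\|}{\theta}\le\frac1\rho,\qquad a_t'x-b_t\ge\frac{\|y\|^2}{\theta}\ge\rho\quad\text{for all }t\in S.
$$

2.2. Conversely, suppose that a solution satisfies $a_t'x-b_t\ge\varepsilon>0$ for all $t\in S$. Then the linear function in the proof of (i) is at least $\varepsilon$ on $\operatorname{cl}A$. So the hypotheses of (ii) hold if and only if $\sigma$ has a solution with uniformly positive slack on $S$. For $W=\emptyset$ this is the known characterization of the strong Slater condition mentioned in Section 1.

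The next example carries out the construction for a system covered by (ii) but not by (ii.b).

**EXAMPLE 2.1.** Let $\sigma=\{x>t,\ t\in\,]0,1[\,\}$ in $\mathbb R$. Then $\operatorname{cl}K=\{v\in\mathbb R^2\mid 0\le v_2\le v_1\}$ does not contain $e$. The set $A=\{1\}\times\,]0,1[$ is not closed, but $0_2\notin\operatorname{cl}A$. The set $\operatorname{cl}C$ is the triangle with vertices $(0,-1)'$, $(1,0)'$ and $(1,1)'$. Its point of least norm is $y=\frac15(2,-1)'$, which gives the solution $x=2$.

## 3. CONSISTENCY WITHOUT CLOSEDNESS

The two conditions in Proposition 2.1(i) are not sufficient in general (Example 2.1 in [7]). An exact criterion follows by applying (ii) to one strict inequality at a time and then using the standard barycenter construction of a relative interior point. It is a conic counterpart of the criterion in [9], in the spirit of the description of evenly convex sets through tangent cones in [3], and we claim no novelty for its statement.

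**COROLLARY 3.1.** *The system (1.1) is consistent if and only if $e\notin\operatorname{cl}K$ and $-z_s\notin\operatorname{cl}K$ for all $s\in S$.*

**Proof.** If $x$ solves $\sigma$, then $v\mapsto\binom{x}{-1}'v$ is nonnegative on $\operatorname{cl}K$ and negative at $e$ and at each $-z_s$, $s\in S$.

For the converse we may assume $S\neq\emptyset$, by (ii.a). Given $s\in S$, the system

$$
\{a_t'x\ge b_t,\ t\in T;\ \ a_s'x>b_s\}
$$

has the same cone $K$, and $z_s+K$ plays the role of $A$. Since $0_{n+1}\notin z_s+\operatorname{cl}K$, Proposition 2.1(ii) provides a solution $x^s$.

Choose finitely many of these points, $x^{s_1},\dots,x^{s_m}$, whose affine hull contains all of them. Their arithmetic mean $x$ solves the relaxed system. Suppose that $a_s'x=b_s$ for some $s\in S$. The nonnegative numbers $a_s'x^{s_i}-b_s$ then have mean zero, so they all vanish. As $x^s$ is an affine combination of the $x^{s_i}$, we get $a_s'x^s=b_s$, a contradiction. Hence $x$ solves $\sigma$. ■
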